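# Near-Optimal 2-Consistent LLM Cascades through Lenient Grading

Claude

*Autonomous unpublished manuscript*

## Abstract

A cascade of large language models (LLMs) can save money by accepting a response as soon as it has appeared twice. Zhang et al. (NeurIPS 2024) showed that, under a hard total budget, some policy with this property loses at most $\frac12\Omega^2\epsilon$ against the optimal expected accuracy. Here $\Omega$ counts the available queries per question and $\epsilon$ measures how concentrated the wrong responses are. Their proof truncates an optimal policy and compares the runs of two policies. We give a two-paragraph proof that changes the reward instead. If every repeated response is graded as correct, stopping at the first repeat is exactly optimal, and it remains only to count the grading mistakes. The proof covers response-dependent costs and a budget shared by all questions.

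## 1 Introduction

LLMs differ widely in price and reliability, so a user with many questions and one budget must decide how much to spend on each question. Cascades start with cheap models and escalate when needed [2]. Agreement between responses is a common signal that no further query is needed [3, 4]. The main theoretical result behind the TREACLE framework [1, Proposition 2] says that the most impatient use of this signal is nearly optimal: little is lost by a *2-consistent* policy, which stops at the first repeat.

The natural proof cuts an optimal policy short at that repeat. The shared budget complicates this. A policy that stops early reaches the next question in a different state, and one must then keep it aligned with the original policy. This raises the question: ***Can the guarantee be proved without modifying a policy or comparing two runs?*** We do so by *lenient grading*, which gives full credit to any repeated response. Our contributions are:

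- **A short proof of the full guarantee.** It follows a single policy, graded in two ways, and has one displayed calculation (Proposition 1, proved in Appendix A.1).
- **The scope of the guarantee.** We show that the constant $\frac12$ is best possible, and we examine what happens if $\Omega$ is only a cap on the number of queries. The main proof uses none of this material.

After related work (§2), we give the model (§3), the lenient reward and the results (§4), two examples (§5), and conclusions (§6).

## 2 Related Work

The closest work is that of Zhang et al. [1], whose Appendix B contains the only earlier proof of the guarantee that we know. It truncates an optimal policy, checks that the result is feasible, relates the final responses of the two policies, and bounds the chance that two queries give the same wrong response. We keep the last step, which is theirs, and write it as an inner product. The other three steps are replaced by the observation that a policy holding a repeat has nothing more to gain from a lenient grader. Truncation also needs an extra argument about the unspent budget (§5), which [1] omits. Table 1 summarizes the differences.

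**Table 1: The two proofs.**

| | Modifies a policy | Couples two runs | Unspent budget | Counts wrong pairs |
|---|---|---|---|---|
| Truncation [1] | yes | yes | runs must be realigned | yes |
| Lenient grading | no | no | more budget cannot hurt | yes |

Other work studies agreement-based stopping for a single model [5, 6]. In particular, Alon, Alon and Wolf [7] compute the output law and expected cost of stopping at the first repeat of i.i.d. samples. Khalaf et al. [8] use dynamic programming to combine LLM classifiers under an expected-cost objective. These analyses do not concern a hard budget shared across questions.

Giving maximal reward to selected states and then bounding the overestimate is the optimism principle of reinforcement learning, as in R-max [9]. Agreement has also served as a substitute reward in LLM training [10]. What we add is the use of an optimistic reward to make 2-consistency exactly optimal.

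## 3 Problem Statement

Questions $Q_1,\dots,Q_n$, with correct responses $Y_1,\dots,Y_n$, are handled in order. As in [1, Definition 2], there is a list of $\Omega$ (LLM, prompt) options, in which repetitions represent re-queries. We call its entries *slots*. Querying slot $j$ on $Q_i$ yields a response $O_{ij}$ and a cost $c_{ij}\ge0$. The pairs $(O_{ij},c_{ij})$ are discrete and independent of one another. Independence of queries is implicit in [1], whose proof multiplies their output probabilities. Within a pair, the cost may depend on the response in any way.

At each step, a policy either queries an unused slot or *returns* the latest response and moves to the next question. Returning before any query skips the question. An *ordering rule* may restrict the next slot, given the slots already used on the question. In the cascade of [1], a re-query takes the next slot of the current option, and an escalation takes the first slot of the next option.

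Policies may be randomized and may use the whole history. A policy is *feasible* if its total cost is at most the budget $B\ge0$ with probability one. Let $C(\pi)$ be the expected number of questions that $\pi$ answers correctly, and let

$$C_*=\max_{\pi\text{ feasible}}C(\pi).$$

This is problem (1) of [1] with total accuracy as the reward, the setting of their Proposition 2.

## 4 Proposed Framework: Lenient Grading

**States.** A state records the current question, the slots used and responses received for it, and the remaining budget.

**Actions.** Returning is always available and costs nothing. A slot allowed by the ordering rule is available if none of its possible costs exceeds the remaining budget. By independence, this is a finite-horizon Markov decision process whose policies are exactly the feasible ones.

**Rewards.** The *lenient reward* gives one point for a question if the returned response is correct **or has been received at least twice** for that question.

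We use one textbook fact, backward induction [11, Chapter 4]. Consider a finite-horizon Markov decision process with countably many states, finitely many actions and bounded rewards. Call a policy *greedy* if it always takes an action maximizing the expected sum of the immediate reward and the optimal future reward. Every greedy policy, however it breaks ties, is optimal among all randomized history-dependent policies.

We now address two questions. Appendix A contains the proofs.

***(1) How much accuracy does stopping at the first repeat cost?*** The next two definitions are those of [1].

**Definition 1.** A policy is *2-consistent* if, whenever a response to the current question appears for the second time, it returns that response at once. If it stops without a repeat, it falls back to a response seen once, or skips if it made no query.

**Definition 2.** Let $p_{ij}=\big(\mathbb P(O_{ij}=a)\big)_{a\ne Y_i}$ be the vector of probabilities of the wrong responses. With $\|\cdot\|$ the Euclidean norm, set

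$$\epsilon_i=\max_j\|p_{ij}\|^2,\qquad \epsilon=\sum_{i=1}^n\epsilon_i.$$

**Proposition 1** (Zhang et al. [1, Proposition 2]). *There is a feasible 2-consistent policy $\pi$ with*

$$C(\pi)\ \ge\ C_*-\binom{\Omega}{2}\epsilon\ \ge\ C_*-\tfrac12\Omega^2\epsilon.$$

The policy we obtain is deterministic and depends only on the state. No slot is assumed to be accurate. The bound stated in [1] is the right-hand one; the binomial coefficient is implicit in their count of pairs.

***(2) What if $\Omega$ only caps the number of queries?*** One could read $\Omega$ more loosely than in [1, Definition 2]. In the *capped model* there are $K$ options, each of which yields a fresh independent response and cost whenever it is queried. A policy makes at most $\Omega$ adaptively chosen queries per question, subject to the ordering rule. The maximum defining $\epsilon_i$ runs over the $K$ options.

**Proposition 2.** *In the capped model, let $\Delta$ be $C_*$ minus the best accuracy of a feasible 2-consistent policy.*

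*(a) If each cost is determined by the question and the option, then $\Delta\le\binom\Omega2\epsilon$.*

*(b) For arbitrary costs, $\Delta\le\sqrt K\binom\Omega2\epsilon$.*

*(c) For every $K\ge2$, there is a cascade with $\Omega=4(K-1)$, $\epsilon>0$ and $\Delta\ge\sqrt{K-1}\,\Omega^2\epsilon/1088$.*

Thus the guarantee survives the looser reading when prices are fixed. With response-dependent costs it becomes false for large $K$, and the factor $\sqrt K$ is necessary up to a constant.

## 5 Examples

- ***Observation 1: Truncation must account for the unspent budget.*** Take $n=2$, $\Omega=3$ and $B=4$. Every query costs $1$ and is correct, so $\epsilon=0$. One optimal policy queries $Q_1$ three times. It then queries $Q_2$ once if exactly one unit of budget remains, and skips $Q_2$ otherwise. Forcing it to stop at the first repeat leaves two units, so its accuracy falls from $2$ to $1$. The argument of [1] can be repaired by simulating the omitted queries and keeping a virtual budget. Lenient grading needs no such device.

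- ***Observation 2: The constant $\frac12$ is best possible.*** Take one question, an ample budget, and $\Omega\ge3$ slots that must be queried in order. The first $\Omega-1$ slots are uniform on the same $N$ wrong responses, and the last is always correct. Then $C_*=1$ and $\epsilon=1/N$. A 2-consistent policy succeeds only if the first $\Omega-1$ responses are distinct. As $N\to\infty$, this has probability
$$\prod_{t=1}^{\Omega-2}\Big(1-\frac tN\Big)=1-\binom{\Omega-1}{2}\epsilon+O(\epsilon^2).$$
Finally, $\binom{\Omega-1}{2}/\Omega^2\to\frac12$ as $\Omega\to\infty$.

## 6 Conclusions

Stopping at the first repeat is exactly optimal for a grader who accepts repeated responses. Its loss in true accuracy is therefore at most the expected number of questions on which that grader is fooled.

**Limitations.** The proof in [1] is already elementary, and our simplification concerns its comparison of policies, not its count of wrong pairs. Like the original, Proposition 1 asserts the existence of a policy for a given instance with independent queries. It does not say how to learn one. Unlike truncation, our argument does not convert a given policy into a 2-consistent one.

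# Appendix

## A Theoretical Justifications for Lenient Grading

### A.1 How much accuracy does stopping at the first repeat cost?

**Proposition 1.** *There is a feasible 2-consistent policy $\pi$ with $C(\pi)\ge C_*-\binom\Omega2\epsilon\ge C_*-\frac12\Omega^2\epsilon$.*

*Proof.* Let $\pi$ be greedy for the lenient reward, with ties broken in favor of returning. At a repeat, returning earns the question's full point and spends nothing more. No action does better, because later questions are affected only through the remaining budget, and more budget only enlarges the set of feasible policies. Hence $\pi$ is 2-consistent.

Let $L$ be the expected lenient reward of $\pi$. A correct response always earns a point, so the optimality of $\pi$ gives $C_*\le L$. A wrong response to $Q_i$ earns a point only if $O_{iu}=O_{iv}\ne Y_i$ for some slots $u<v$. For each pair, this has probability $\langle p_{iu},p_{iv}\rangle$ by independence, which is at most $\epsilon_i$ by Cauchy–Schwarz. Therefore

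$$C_*\ \le\ L\ \le\ C(\pi)+\sum_{i=1}^n\sum_{u<v}\langle p_{iu},p_{iv}\rangle\ \le\ C(\pi)+\binom\Omega2\epsilon.\qquad\blacksquare$$

### A.2 What if $\Omega$ only caps the number of queries?

**Proposition 2.** *In the capped model: (a) $\Delta\le\binom\Omega2\epsilon$ if each cost is determined by the question and the option; (b) $\Delta\le\sqrt K\binom\Omega2\epsilon$ always; (c) for every $K\ge2$, some cascade with $\Omega=4(K-1)$ and $\epsilon>0$ has $\Delta\ge\sqrt{K-1}\,\Omega^2\epsilon/1088$.*

*Proof of (a).* For true accuracy, the state can be reduced to the question, the options used on it, the remaining budget, and whether the latest response is correct. Take a deterministic greedy policy on these states that returns a correct response at once. Given the budget at the start of a question, its queries form a prefix of one list, namely the list it would follow if every response were wrong.

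So $C_*$ is unchanged if policies must announce a list of at most $\Omega$ options at the start of each question and then query a prefix of it. Treat the announcement as one more action, recorded in the state. The proof in A.1 now applies, with the probability for each pair computed conditionally on the announced list. ∎

*Proof of (b).* Only the estimate for a pair changes in A.1. For $a\ne Y_i$, let $m_i(a)=\max_k p_{ik}(a)$, so that $\|m_i\|^2\le K\epsilon_i$. Let $u<v$. If the $u$th response to $Q_i$ is a wrong response $a$, then a $v$th query is made and gives $a$ with conditional probability at most $m_i(a)$. Conditioning on the option used for the $u$th query, the probability that these two responses exist, agree and are wrong is at most

$$\max_k\langle p_{ik},m_i\rangle\le\sqrt K\,\epsilon_i.\qquad\blacksquare$$

*Proof of (c).* Take one question, $N=K-1$ and $\Omega=4N$. The options are $0,1,\dots,N$. The first query uses option $0$, and each later query repeats the current option or advances to the next.

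**Responses.** Option $k$ is correct with probability $s_k$, where we fix

$$\frac1{16N}\le s_1<\dots<s_N<s_0\le\frac1{8N}.$$

Let $\eta>0$ be small and put $\delta=\sqrt N\eta$. There are $N$ *marked* wrong responses $z_1,\dots,z_N$. Option $0$ gives each of them with probability $\eta$, and option $k\ge1$ gives $z_k$ with probability $\delta$. Each option spreads its remaining probability uniformly over $\lceil\delta^{-2}\rceil$ unmarked wrong responses. Thus $0<\epsilon\le2\delta^2$.

**Costs.** Put $d_k=(2\Omega)^k$ and $B=d_{N+2}+\Omega$. Option $k\ge1$ costs $d_k$. Option $0$ costs $d_{N+2}-\Omega d_k$ when it gives $z_k$, and $1$ otherwise. A policy can afford to stay at option $0$ until a marked response appears. Once option $0$ gives $z_k$, the remaining budget lies in $[\Omega d_k,d_{k+1})$. From then on, exactly the options $1,\dots,k$ are affordable for the remaining queries.

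**The best 2-consistent policy.** Let $\sigma$ query until it gets a correct response or reaches the cap. It stays at option $0$ until some $z_k$ appears, and then climbs to option $k$ and stays there. Let $\sigma_2$ act in the same way but also stop at a repeat. We claim that $\sigma_2$ is a best 2-consistent policy when $\eta$ is small.

Consider a state reached by $\sigma_2$ at which it queries, with $r\ge1$ queries left. If no marked response has appeared, put $q_t=s_0$ for $1\le t\le r$. If $z_k$ has appeared and the current option is $j$, put $q_t=s_{\min(j+t,k)}$. Under any policy, the $t$th remaining query is correct with conditional probability at most $q_t$.

The policy $\sigma_2$ uses exactly these rates unless option $0$ gives a marked response or a wrong response repeats. These events have probability $O(\eta)$, with a constant depending only on $N$. Its success probability from this state is therefore at least

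$$1-\prod_{t=1}^r(1-q_t)-O(\eta).$$

Any other first action either returns without success or queries at a rate below $q_1$. It thus yields at most $1-(1-q')\prod_{t=2}^r(1-q_t)$ for some $q'\in\{0,s_1,\dots,s_N\}$ with $q'<q_1$. There are finitely many such comparisons, and their gaps at $\eta=0$ are positive. So for small $\eta$, in the process with forced stops at repeats, $\sigma_2$ takes a greedy action at every state it reaches. This proves the claim.

**The loss.** It follows that $\Delta\ge C(\sigma)-C(\sigma_2)$, which is the probability that $\sigma$ sees a wrong repeat and later a correct response. For $1\le k\le N$, $1\le t\le N$ and $2N<u\le3N$, consider the event that, in the run of $\sigma$,

- responses $t$ and $u$ both equal $z_k$;
- all other responses before $u$ are wrong and unmarked;
- a correct response arrives within the $N$ queries after $u$.

These $N^3$ events are disjoint. In each of them, query $u$ uses option $k$, because $t+k\le2N$. For small $\eta$, every option gives an unmarked wrong response with probability at least $1-\frac1{6N}$. Each event therefore has probability at least

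$$\eta\,\delta\,\Big(1-\frac1{6N}\Big)^{3N}\Big(1-\Big(1-\frac1{16N}\Big)^{N}\Big)\ \ge\ \eta\,\delta\cdot\frac12\cdot\frac1{17}.$$

Summing over the events gives

$$\Delta\ \ge\ \frac{N^3\eta\delta}{34}\ =\ \frac{N^{5/2}\delta^2}{34}\ \ge\ \frac{N^{5/2}\epsilon}{68}\ =\ \frac{\sqrt{K-1}\,\Omega^2\epsilon}{1088}.\qquad\blacksquare$$
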